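# Universal Scalable Priors for Partial Causal Identification Exist If and Only If NEXP ⊆ P/poly

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether a causal foundation model can recover sharp bounds when its prior must be simulated at polynomial cost. We consider discrete variables and a given causal diagram, and we ask for sharp bounds only at distributions that are themselves generated by small models. We prove that a prior on polynomial-size structural causal models can cover all such identified sets if and only if NEXP ⊆ P/poly.

If this inclusion fails, as is widely conjectured, the gap can be nearly total. In the instrumental variable diagram, with a binary outcome and a many-valued instrument and treatment, the identified set of a causal effect can contain $[0,1-\varepsilon]$ although every polynomial-size model that approximately fits the data gives a value of at most $\varepsilon$. Under the same conjecture, every finite model with rational probabilities, on any diagram, has an extension by downstream variables that leaves its identified sets unchanged but removes, for polynomial-size models and up to $\varepsilon$, all ambiguity except that due to mechanism inputs that never occur. If each variable has its own full-support noise, all its counterfactuals are then determined up to $\varepsilon$. These examples are worst-case constructions.

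## 1. Introduction

A causal query is partially identified when several models explain the data equally well and disagree about the query. The sharp bounds record the extent of that disagreement (Manski, 1990; Balke and Pearl, 1997; Tian and Pearl, 2000). Their definition places no limit on how complicated the competing models may be.

Causal foundation models learn from models drawn from a prior (Müller et al., 2022; Robertson et al., 2025). Bellot and Dhir (2026) point out that their posteriors can describe an identified set only if the prior reaches every value compatible with the data. They meet this requirement with a prior on the canonical models of Zhang et al. (2022), whose size is at least exponential in the number of bits that a mechanism reads. Larger systems call for compact mechanisms, such as neural networks (Xia et al., 2021; Javurek et al., 2026).

Compact models cannot generate every distribution, by counting. One might still hope that they suffice whenever the world is compact: if a small model generated the data, then slightly larger models should realize the whole identified set. The prospect of a universal solver that scales rests on this hope.

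In this paper, we determine when it is justified. With a given diagram, it holds if and only if every problem in nondeterministic exponential time has polynomial-size circuits (Thm. 1). Otherwise it fails almost completely, already for one causal effect in the instrumental variable diagram with many-valued instrument and treatment. Under the same hardness assumption, we find the smallest set to which a size limit can reduce the ambiguity in any given finite model, once downstream variables are added (Thm. 2). For models with full-support noise this set is a single point, for every counterfactual. A limit on simulation cost can therefore act as an identifying assumption.

### 1.1 Preliminaries

We use structural causal models (SCMs) (Pearl, 2009). A *diagram* $\mathcal G$ is a directed acyclic graph on endogenous variables $\mathbf V$ and exogenous roots $U_1,\dots,U_J$. Each $V\in\mathbf V$ has at least one exogenous parent and takes values in the bit strings of a stated length. An SCM on $\mathcal G$ gives the exogenous variables independent laws on arbitrary spaces and sets $V\leftarrow f_V(\mathbf{Pa}_V,\mathbf U_V)$. A mechanism $f_V$ may ignore some arguments. We write $P_M$ for the observational distribution of $M$, and $\mathrm{TV}$ for total variation distance.

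A *query* $\Psi(M)$ is the probability of an event about finitely many potential outcomes, such as $P(y_x)$ or $P(y_x,y'_{x'})$. Its size is the length of a description of the interventions and of a circuit deciding the event. Its *identified set* is

$$\mathcal I_\Psi(P)=\{\Psi(N): N\text{ is an SCM on }\mathcal G,\ P_N=P\}.$$

**Definition 1 (Circuit Model).** A circuit model is an SCM in which every exogenous variable is a tuple of independent uniform integers and every mechanism is a Boolean circuit. Its *size* is the bit length of its description, which lists the diagram, the ranges of the integers, and all gates and wires.

Every finite SCM with rational probabilities can be written as a circuit model. So can an SCM built from finite-precision neural networks, with polynomial overhead.

**Definition 2 (Restricted Identified Set).** For a size limit $S$ and a tolerance $\delta$, let

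$$\mathcal I^{S,\delta}_\Psi(P)=\{\Psi(N): N\text{ is a circuit model on }\mathcal G\text{ of size at most }S,\ \mathrm{TV}(P_N,P)\le\delta\}.$$

NEXP is the class of languages decidable in nondeterministic time $2^{\mathrm{poly}}$, and P/poly is the class with polynomial-size circuits. The conjecture NEXP ⊄ P/poly is implied by the more familiar NP ⊄ P/poly.

## 2. Universal Causal Estimation at Scale

We isolate a requirement on the prior alone. It does not depend on the architecture, on the quality of training, or on the credible level used to report bounds.

### 2.1 Scalable Priors

**Definition 3 (Scalable and Universal Priors).** A family of priors $\Pi_{\mathcal G,s}$ is *scalable* if each is supported on circuit models on $\mathcal G$ whose size is at most a fixed polynomial in $s$. It is *universal* if

$$\Pi_{\mathcal G,s}\big\{N:\ \mathrm{TV}(P_N,P_M)\le 2^{-s},\ |\Psi(N)-\psi|\le2^{-s}\big\}>0$$

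for every diagram $\mathcal G$, every circuit model $M$ on $\mathcal G$ and query $\Psi$ of size at most $s$, and every $\psi\in\mathcal I_\Psi(P_M)$.

A prior whose models are drawn and simulated in worst-case polynomial time is scalable. Universality asks only for positive mass, and only at distributions that have a small explanation.

The *instrument diagram* has arrows $Z\to X\to Y$, one exogenous parent for $Z$, and a common exogenous parent $U$ for $X$ and $Y$.

**Theorem 1 (Dichotomy).**

(a) *If NEXP ⊆ P/poly, there is a universal scalable family of priors, and it can be sampled in polynomial time.*

(b) *Suppose NEXP ⊄ P/poly, and let $\varepsilon\in(0,1)$. There are $\delta>0$ and circuit models $M_1,M_2,\dots$ on the instrument diagram, with binary $Y$ and sizes $s_k\to\infty$, with the following property. For a treatment value $x_0$, the query $\Psi=P(Y_{x_0}=1)$ satisfies $\Psi(M_k)=0$ and*

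$$\mathcal I_\Psi(P_{M_k})\supseteq[0,1-\varepsilon],\qquad \mathcal I_\Psi^{\,s_k^k,\ \delta}(P_{M_k})\subseteq[0,\varepsilon].$$

*Hence a universal scalable family exists if and only if NEXP ⊆ P/poly.*

All proofs are in Appendix B. In (b), the bit lengths of $Z$ and $X$ grow with $k$, while $\delta$ stays fixed. The limit $s_k^k$ exceeds every polynomial, so one sequence defeats all scalable priors. By (a), the hypothesis of (b) cannot be weakened.

The obstacle lies in the mechanisms. In the construction, both the true model and a model with $\Psi\ge1-\varepsilon$ have a confounder whose number of states depends only on $\varepsilon$.

### 2.2 Potential Outcomes as Proofs

The potential outcomes $(Y_x)_x$ of one unit form an exponentially long table of bits. We read this table as a claimed solution of an exponentially large formula. The instrument selects a random clause, and the treatment points to a table entry relevant to that clause. Units with $Y_{x_0}=0$ may decline by taking the treatment $x_0$. Units with $Y_{x_0}=1$ must hold a solution.

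The difficulty is that a small model with no solution must generate *exactly* the same data as a model in which almost every unit has one. We split each bit of the solution into random shares, and use Hall's theorem to make the revealed share uniformly distributed. A small model near the upper bound would then be a short, checkable certificate for a NEXP-complete problem.

### 2.3 Extensions

Structural knowledge matters for Thm. 1(b). When no diagram is assumed, the endpoints of the identified set are within reach.

**Proposition 1 (No Diagram).** *Fix $K$. Let $M$ be a circuit model of size $s$ with binary variables. Let $\Psi$ be the probability of a Boolean combination of $K$ events $\{V_{\mathbf x}=v\}$, each about one variable. The maximum and minimum of $\Psi$ over all acyclic SCMs with distribution $P_M$ are attained by circuit models of size polynomial in $s$.*

Under a stronger hardness assumption, the gap also appears in a randomized experiment with binary treatment and outcome. Consider two covariates with $W_1\to W_2$, and let $W_1,W_2,X$ be the parents of $Y$. The variables $W_1$ and $X$ are unconfounded, and $W_2$ and $Y$ share an exogenous parent.

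**Proposition 2 (Binary Treatments).** *Assume the decisional Diffie–Hellman assumption against polynomial-size circuits. Let $\Psi=P(Y_{X=1}=1,Y_{X=0}=0)$ and let $\varepsilon\in(0,1)$ be rational. There are circuit models $M_k$ on this diagram, of size polynomial in $k$ and with binary $X$ and $Y$, such that for every polynomial $S$ and every $\delta\ge0$,*

$$\mathcal I_\Psi(P_{M_k})\supseteq\Big[0,\frac{1-\varepsilon}2\Big],\qquad \mathcal I^{S(k),\delta}_\Psi(P_{M_k})\subseteq\Big[0,\frac{5\delta}{\varepsilon}+o(1)\Big].$$

## 3. What do scalable priors converge to?

Some ambiguity is cheap to represent. If a mechanism never receives a certain input, its output there can be changed without changing the data.

**Definition 4 (Completion).** Let $M$ be a circuit model. An input $(\mathbf{pa}_V,\mathbf u_V)$ of $f_V$ is *reachable* if it has positive probability in $M$ without intervention. An SCM $N$ on the same diagram is a *completion* of $M$ if:

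- each exogenous variable $U_j'$ of $N$ determines a label $\lambda_j(U'_j)$ distributed as $U_j$;
- $f^N_V(\mathbf{pa}_V,\mathbf u'_V)=f_V(\mathbf{pa}_V,\lambda(\mathbf u'_V))$ whenever the input on the right is reachable.

We write $\mathcal C_\Psi(M)$ for the set of values of $\Psi$ over all completions.

Completions have distribution $P_M$, so $\mathcal C_\Psi(M)\subseteq\mathcal I_\Psi(P_M)$. The next theorem shows that they can be all the ambiguity that small models express.

Given $\mathcal G$, form a diagram $\mathcal G^+$ by adding:

- a variable $Q$ with an exogenous parent of its own;
- a variable $R$ whose parents are $\mathbf V$ and $U_1,\dots,U_J$;
- for each $j$, a variable $A_j$ with parents $Q,R,U_j$, and a binary variable $B_j$ with parents $A_j,U_j$.

No new arrow enters $\mathbf V$. Only the bit lengths of $Q$ and the $A_j$ will grow.

**Theorem 2 (Rigidity).** *Suppose NEXP ⊄ P/poly. Let $M$ be any circuit model on any diagram $\mathcal G$, and let $\varepsilon>0$. There are $\delta>0$ and circuit models $M_k$ on $\mathcal G^+$, of sizes $s_k\to\infty$, that coincide with $M$ on $\mathbf V$ and satisfy the following for all large $k$ and all queries $\Psi$ on $\mathbf V$.*

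1. *The identified set is unchanged: $\mathcal I_\Psi(P_{M_k})=\mathcal I_\Psi(P_M)$.*
2. *The restricted set $\mathcal I_\Psi^{\,s_k^k,\ \delta}(P_{M_k})$ is within Hausdorff distance $\varepsilon$ of $\mathcal C_\Psi(M)$.*

The set $\mathcal C_\Psi(M)$ is the smallest possible limit, since completions remain available at small cost in any extension by downstream variables.

Call $M$ *noisy* if each $V$ has an exogenous parent of its own whose values can produce every value of $V$, whatever the other arguments of $f_V$. In a noisy model every input is reachable: after fixing $\mathbf u_V$, the noise of the parents can set them to any $\mathbf{pa}_V$. Thus $\mathcal C_\Psi(M)=\{\Psi(M)\}$ for every query.

Restricted sets govern the exact posterior, which is the target of a prior-data fitted network.

**Proposition 3 (Concentration).** *Let $\Pi$ be supported on circuit models of size at most $S$, and give mass at least $2^{-H}$ to those with distribution $P$. For a dataset $\mathcal D_n$ of $n$ independent draws from $P$,*

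$$\mathbb E\,\Pi\big(\mathrm{TV}(P_N,P)>\delta\mid\mathcal D_n\big)\le 2^{(S+H+1)/2}e^{-n\delta^2/2}.$$

Combining these results gives our conclusion for foundation models.

**Corollary 1 (Identification by Size).** *Suppose NEXP ⊄ P/poly. Take any scalable family that gives mass at least $2^{-\mathrm{poly}(s)}$ to each circuit model of size at most $s$ on its diagram, and use it with $s=s_k$. Polynomially many observations from $M_k$ suffice for the posterior to put expected mass $1-o(1)$:*

1. *on $\Psi\le\varepsilon$, in the setting of Thm. 1(b);*
2. *on models that are within $\varepsilon$ of $M$ for every query on $\mathbf V$, in the setting of Thm. 2 with $M$ noisy.*

These posteriors concentrate near the true values. They do so because of the size limit, and the diagram and the data alone do not justify their precision.

## 4. Examples

Bellot and Dhir (2026) evaluate their method on two binary variables. Take $X\to Y$ with a confounder and separate noise for each variable, and let $M$ set $X$ and $Y$ equal to their own fair noise bits. This model is noisy. The first two rows below apply Thm. 2 to it, and their identified sets are the bounds of Manski (1990) and Tian and Pearl (2000). The other rows restate Sec. 2. Each row assumes the hardness hypothesis of the result it cites.

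| Setting | Query | Identified set | Polynomial-size models that fit |
|---|---|---|---|
| Confounded pair, extended (Thm. 2) | $P(y_x)$ | $[1/4,3/4]$ | within $\varepsilon$ of $1/2$ |
| Confounded pair, extended (Thm. 2) | $P(y_x,y'_{x'})$ | $[0,1/2]$ | at most $\varepsilon$ |
| Instrument (Thm. 1) | $P(y_x)$ | contains $[0,1-\varepsilon]$ | at most $\varepsilon$ |
| Experiment with covariates (Prop. 2, $\delta=0$) | $P(y_x,y'_{x'})$ | contains $[0,(1-\varepsilon)/2]$ | $o(1)$ |

## 5. Conclusion

For a given diagram, the existence of a universal scalable prior is equivalent to NEXP ⊆ P/poly. Unless that inclusion holds, polynomial-size models can miss almost all of an identified set, even when a small model generated the data.

The negative results are conditional and asymptotic, and they use specially constructed distributions. They do not show that the gap occurs on typical data. They show that a general guarantee of sharpness must restrict the diagrams or distributions, or else allow models of superpolynomial size.

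## A. Related Work

Finite exogenous variables suffice to represent discrete causal models (Balke and Pearl, 1997; Rosset et al., 2018; Zhang et al., 2022). Bellot and Dhir (2026) turn this representation into a prior, and Balazadeh et al. (2026) use posterior quantiles to estimate instrumental variable bounds. Other methods optimize over neural SCMs (Xia et al., 2021; Tan et al., 2024; Zhu et al., 2026). The expressiveness and consistency results of Xia et al. and Tan et al. let the networks grow as needed. Thm. 1(b) shows that, under its hypothesis, the size needed is not polynomial in the size of the true model.

The closest hardness results concern the work of the analyst. Dörfler et al. (2025) prove NEXP-completeness of satisfiability for counterfactual languages with summation. Boushehrian et al. (2026) show that sharp instrumental variable bounds need exponentially many linear expressions. Our question concerns the models that attain the bounds, at a distribution already known to have a small explanation. The resulting obstruction applies even to an analyst with unlimited computation and data.

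The causal hierarchy theorem states that lower layers almost never determine higher ones (Bareinboim et al., 2022), and Xia et al. (2021) extend it to neural models of unrestricted size. Thm. 2 gives distributions at which an approximate collapse occurs for polynomial-size models only. Simplicity has been proposed as a principle for causal discovery by Janzing and Schölkopf (2010). Emadi (2026) compares the description lengths of the layers, and Bun et al. (2023) relate efficient correlated sampling to one-way functions.

Our tools come from complexity theory and cryptography. Thm. 1(a) combines the Carathéodory argument of Rosset et al. (2018) with the easy witness theorem. Splitting a proof into random shares is standard in zero knowledge (Dwork et al., 1992). The construction for Thm. 2 adapts the idea of a commitment that a witness allows one to open in any way (Feige and Shamir, 1989; Itoh et al., 1997). Prop. 2 uses a known lossy encryption scheme (Peikert et al., 2008; Bellare et al., 2009), and Prop. 3 is a standard likelihood ratio bound.

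## B. Proofs

A language is in MA if membership has polynomial-length certificates that a randomized polynomial-time verifier checks with bounded error. We use three published results.

**Fact 1** (Babai et al., 1991; Arora et al., 1998; see Arora and Barak, 2009, Ch. 11). Every language in NEXP has a probabilistically checkable proof system with a polynomial-time verifier, a constant number of nonadaptive queries, perfect completeness and soundness error $1/2$.

**Fact 2** (Impagliazzo et al., 2002). NEXP ⊆ P/poly if and only if NEXP = MA.

**Fact 3** (Impagliazzo et al., 2002; in this form, Williams, 2013). Suppose NEXP ⊆ P/poly. For every language in NEXP and every exponential-time verifier for it, each member of the language has an accepted witness whose bits are computed from their indices by a polynomial-size circuit.

Fix a NEXP-complete language $L$. Fact 1 gives constants $q\ge2$ and $\gamma\in(0,1)$, and for each string $w$ a list $\varphi_w$ of clauses with $q$ literals, such that:

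- the clauses are indexed by the bit strings of some polynomial length, and each is computable in polynomial time from $w$ and its index;
- if $w\in L$, then $\varphi_w$ is satisfiable;
- if $w\notin L$, then every assignment violates at least a fraction $\gamma$ of the clauses.

To obtain this form, index the clauses by the verifier's coins and a pattern of $q$ answers. The clause forbids the pattern if the verifier rejects it, and is a tautology otherwise. Then $\gamma=2^{-q-1}$ works.

By Fact 2, $L\in\mathrm{MA}$ implies NEXP ⊆ P/poly.

### B.1 Checking a clause by revealing one bit

Consider a list of clauses with $q$ literals each, where variables may repeat. Fix $t\ge2$ with $2^{t/2}\ge qt$.

A *table* $T$ assigns a bit $T(v,h)$ to each formula variable $v$ and each $h\in[t]$. It encodes the assignment $v\mapsto\bigoplus_hT(v,h)$. For an assignment $a$ and $r\in\{0,1\}^{t-1}$, define a table encoding $a$ by

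$$T_{a,r}(v,\cdot)=(r_1,\dots,r_{t-1},\ a(v)\oplus r_1\oplus\dots\oplus r_{t-1}).$$

A *test* $z$ consists of a clause, on variables $v_1,\dots,v_q$, and strings $\pi_1,\dots,\pi_q\in\{0,1\}^t$. The parity of $\pi_b$ must be the value of $v_b$ that falsifies the $b$-th literal. We represent a test by the clause index and the first $t-1$ bits of each $\pi_b$, so a uniform test is a uniform bit string.

For $(b,h)\in[q]\times[t]$, the *answer* $(b,h)$ to $z$ is the pair

$$(x,y)=\big((v_b,h),\ 1-\pi_{b,h}\big).$$

A table *supports* this answer if $T(x)=y$. Let $\nu_z$ be the law of $(x,y)$ when $(b,h)$ is uniform.

**Lemma 1.**

1. *If the assignment encoded by $T$ violates a fraction $\beta$ of the clauses, then $T$ supports no answer to at least a fraction $\beta2^{-q(t-1)}$ of the tests.*
2. *For each assignment $a$ and test $z$, there is a map $\sigma:\{0,1\}^{t-1}\times[qt]\to[q]\times[t]$ that takes every value exactly $2^{t-1}$ times, such that $T_{a,r}$ supports the answer $\sigma(r,\rho)$ for all $\rho$ and all but at most one $r$. There is no exceptional $r$ if $a$ satisfies the clause. The map depends only on $\pi_1,\dots,\pi_q$ and $a(v_1),\dots,a(v_q)$.*

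*Proof.* For a violated clause, the choice $\pi_b=T(v_b,\cdot)$ for all $b$ has the required parities. It has probability $2^{-q(t-1)}$ and leaves no answer supported. This proves 1.

For 2, let $\mathcal A(r)\subseteq[q]\times[t]$ index the answers supported by $T_{a,r}$. If $\mathcal A(r)$ is empty, then $T_{a,r}(v_b,\cdot)=\pi_b$ for all $b$. This determines $r$ and implies that $a$ violates the clause. For this exceptional $r$, redefine $\mathcal A(r)=[q]\times[t]$.

We claim that, for uniform $r$ and every nonempty $\mathcal B\subseteq[q]\times[t]$,

$$\Pr\big(\mathcal A(r)\cap\mathcal B=\emptyset\big)\le1-\frac{|\mathcal B|}{qt}.\tag{1}$$

If $\mathcal B$ is the whole set, the probability is zero. Otherwise, at least $m=\lceil|\mathcal B|/q\rceil$ elements of $\mathcal B$ have the same first coordinate $b$. Any $t-1$ entries of $T_{a,r}(v_b,\cdot)$ are independent fair bits, so the probability is at most $2^{-\min(m,t-1)}$. If $|\mathcal B|\le qt/2$, this is at most $1/2$. If $|\mathcal B|>qt/2$, it is at most $2^{-t/2}\le1/(qt)$. Both cases give (1).

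Take $2^{t-1}$ copies of each $(b,h)$, and join each copy to the pairs $(r,\rho)$ with $(b,h)\in\mathcal A(r)$. Both sides of this bipartite graph have $qt\,2^{t-1}$ vertices. By (1), the copies of $\mathcal B$ have at least $2^{t-1}|\mathcal B|$ neighbours. Hall's theorem gives a perfect matching, which defines $\sigma$. ∎

Since $q$ and $t$ are constants, all the maps $\sigma$ fit in a lookup table of constant size.

### B.2 The dichotomy

**Thm. 1(a) restated.** If NEXP ⊆ P/poly, a universal scalable family exists and can be sampled in polynomial time.

*Proof.* Let $M$ and $\Psi$ have size at most $s$, and let $N$ satisfy $P_N=P_M$ and $\Psi(N)=\psi$.

The vector $(P_N,\Psi(N))$ has at most $2^s+1$ coordinates. It is the mean of its conditional expectation given any one exogenous variable, so it lies in the convex hull of the values of that conditional expectation. By Carathéodory's theorem, the law of that variable can be replaced by one with at most $2^s+2$ atoms without changing the vector. Do this for each of the at most $s$ exogenous variables in turn.

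Next round all weights to multiples of $2^{-(3s+3)}$. The joint exogenous law moves by at most $s(2^s+2)2^{-(3s+3)}\le2^{-s-2}$ in total variation. Each exogenous variable can now be replaced by $3s+3$ fair bits, and each mechanism becomes a truth table on $O(s^2)$ input bits.

Consider a verifier with input $(1^s,M,\Psi,\tilde\psi)$, where $\tilde\psi\in[0,1]$ is a multiple of $2^{-s-2}$. Its witness is a list of such truth tables, defining a model $N'$ on $\mathcal G$. It accepts if

$$\mathrm{TV}(P_{N'},P_M)\le2^{-s}\quad\text{and}\quad|\Psi(N')-\tilde\psi|\le2^{-s-1}.$$

It runs in time $2^{\mathrm{poly}(s)}$ by enumerating the exogenous values. We have shown that it accepts some witness when $|\tilde\psi-\psi|\le2^{-s-2}$.

By Fact 3, it accepts a witness computed by a polynomial-size circuit. Fixing the index bits that select a mechanism and an output bit turns this circuit into circuits for the mechanisms. We obtain a circuit model $N'$ of size at most a fixed polynomial $S(s)$, with $\mathrm{TV}(P_{N'},P_M)\le2^{-s}$ and $|\Psi(N')-\psi|\le2^{-s}$.

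For the prior, draw a random string of length at most $S(s)$. Return the model it describes if that is a circuit model on $\mathcal G$, and a model with constant mechanisms otherwise. ∎

**Thm. 1(b) restated.** If NEXP ⊄ P/poly, there are $\delta>0$ and models $M_k$ on the instrument diagram with $\Psi(M_k)=0$, $\mathcal I_\Psi\supseteq[0,1-\varepsilon]$ and $\mathcal I_\Psi^{s_k^k,\delta}\subseteq[0,\varepsilon]$.

*Proof.* Apply Lemma 1 to $\varphi_w$, with $t$ large enough that $\eta:=qt\,2^{1-t}\le\varepsilon$. Put $\kappa=\gamma2^{-q(t-1)}$ and $\delta=\kappa\varepsilon/8$. The instrument ranges over tests. Treatment strings encode the table positions $(v,h)$ and one further value $x_0$.

*A small model.* Define $M_w$ as follows. The instrument is a uniform test, and $U=(r,\rho)$ is uniform. Let $Y_x=T_{0,r}(x)$ at table positions, where $0$ is the all-zero assignment, and let $Y_x=0$ elsewhere. In particular $\Psi(M_w)=0$.

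Given a test, take the map $\sigma$ for the all-zero assignment. For each $(b,h)$, mark exactly $qt$ of its $2^{t-1}$ preimages, including all those with the exceptional $r$. This is possible because at most $qt$ pairs have that $r$. If $(r,\rho)$ is marked, let $X=x_0$. Otherwise let $X$ be the position in the answer $\sigma(r,\rho)$, which the table supports. Then

$$P_{M_w}(X,Y\mid Z=z)=\eta\,\mathbf 1_{(x_0,0)}+(1-\eta)\,\nu_z,\tag{2}$$

where $\mathbf 1_{(x_0,0)}$ is a point mass. The model only computes one clause and consults a constant-size table. Its size is polynomial in $|w|$, and by padding we may assume it is at least $|w|$.

*If $w\in L$, the identified set is wide.* Let $a$ satisfy $\varphi_w$. Take $U=(E,r,\rho)$, where $E$ is an independent bit with $P(E=0)=\eta$. Set $Y_{x_0}=E$, and $Y_x=T_{a,r}(x)$ at table positions. Let $X=x_0$ if $E=0$. Otherwise choose $X$ by the map $\sigma$ for $a$.

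By Lemma 1, this model also satisfies (2), and it has $\Psi=1-\eta$. Mixing it with $M_w$ through a coin in $U$ gives $\mathcal I_\Psi(P_{M_w})\supseteq[0,1-\eta]$.

*If $w\notin L$, a large effect produces errors.* For an SCM $N$ on the diagram, reset $Z$ to be uniform. Let $\mathrm{err}(N)$ be the resulting probability that $(X,Y)$ is neither $(x_0,0)$ nor an answer to $Z$.

Fix $u$ with $Y_{x_0}(u)=1$. This unit cannot produce $(x_0,0)$, and it can produce only answers supported by its table $x\mapsto Y_x(u)$. Since $Z$ is independent of $U$, Lemma 1 shows that it errs with probability at least $\kappa$. Therefore

$$\kappa\Psi(N)-\mathrm{err}(N)\le0\qquad\text{for every }N,\text{ if }w\notin L.\tag{3}$$

*Small models would be certificates.* Fix $k$. Suppose that for all but finitely many $w\in L$ there is a circuit model $N$ of size at most $\mathrm{size}(M_w)^k$ with $\mathrm{TV}(P_N,P_{M_w})\le\delta$ and $\Psi(N)>\varepsilon$.

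Resetting $Z$ changes $P_N$ by at most $\delta$ and does not change $\Psi(N)$. By (2), $\mathrm{err}(N)\le2\delta$, so the left side of (3) is at least $3\kappa\varepsilon/4$.

A verifier given the description of $N$ can estimate this quantity to any constant accuracy in polynomial time. It simulates $N$ with uniform $Z$, and also under $do(x_0)$. Uniform integers can be simulated from fair bits with negligible error. By (3), comparing the estimate with a rational threshold near $3\kappa\varepsilon/8$ is sound. After hard-wiring the finitely many exceptions, we get $L\in\mathrm{MA}$, contrary to the hypothesis.

So for each $k$ there are infinitely many $w\in L$ with no such $N$. Choose one of length at least $k$, and let $M_k=M_w$.

Finally, take $\varepsilon=1/4$. A universal scalable family would contain, for large $k$, a model of size at most $s_k^k$ within $\delta$ of $P_{M_k}$ with $\Psi>1/2$. This is impossible, which proves the equivalence. ∎

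### B.3 Rigidity

For an SCM $N$ on $\mathcal G$, let $\mu_N$ be the joint law of the response functions $\big(f^N_V(\cdot,\mathbf U_V)\big)_{V\in\mathbf V}$. This is a law on a finite set, and each query on $\mathbf V$ is the $\mu_N$-probability of an event. Fix a circuit model $M$ and define

$$D(N)=\inf\{\mathrm{TV}(\mu_N,\mu_{N'}):N'\text{ is a completion of }M\}.$$

**Lemma 2.** *There is a constant $C_0$, depending only on $M$, with the following property. Let $N$ be an SCM on $\mathcal G$, and let $\lambda_j$ be a finitely valued function of its $j$-th exogenous variable. If the law of $(\mathbf V,\lambda_1,\dots,\lambda_J)$ under $N$ is within total variation $e$ of the law of $(\mathbf V,U_1,\dots,U_J)$ under $M$, then $D(N)\le C_0e$.*

*Proof.* Let $F(\mathbf u)$ be the value of $\mathbf V$ in $M$ given $\mathbf u$, and let $p_0>0$ be the least probability of a configuration $\mathbf u$. Taking $C_0\ge2/p_0$, we may assume $e\le p_0/2$.

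Fix a reachable input $(\mathbf{pa}_V,\mathbf u_V)$, and a configuration $\mathbf u^*$ that produces it. Define two events in $N$:

- $E_1$: the labels of the exogenous parents of $V$ equal $\mathbf u_V$, and $f_V^N(\mathbf{pa}_V,\mathbf U'_V)\ne f_V(\mathbf{pa}_V,\mathbf u_V)$;
- $E_2$: all other labels agree with $\mathbf u^*$.

They depend on disjoint sets of exogenous variables, so they are independent. Also $P(E_2)\ge p_0-e\ge p_0/2$.

On $E_1\cap E_2$ we have $\lambda=\mathbf u^*$ and $\mathbf V\ne F(\mathbf u^*)$. Indeed, if $\mathbf V=F(\mathbf u^*)$, the parents of $V$ would equal $\mathbf{pa}_V$ and $V$ would equal $f_V(\mathbf{pa}_V,\mathbf u_V)$, contradicting $E_1$. The corresponding event has probability zero under $M$. Hence $P(E_1)P(E_2)\le e$, and $P(E_1)\le2e/p_0$.

Append independent randomness to each exogenous variable of $N$. Use it to construct a label $\tilde\lambda_j$ with exactly the law of $U_j$ and with $P(\tilde\lambda_j\ne\lambda_j)\le e$. Define $N'$ to follow $M$ on the inputs that are reachable according to $\tilde\lambda$, and to follow $N$ elsewhere.

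Then $N'$ is a completion. Its response functions equal those of $N$ unless $\tilde\lambda\ne\lambda$ or one of the events $E_1$ occurs. If $M$ has $n_0$ reachable inputs, this has probability at most $(J+2n_0/p_0)e$. ∎

**Thm. 2 restated.** If NEXP ⊄ P/poly, every circuit model $M$ has extensions $M_k$ on $\mathcal G^+$ that preserve its identified sets and whose restricted sets are within $\varepsilon$ of $\mathcal C_\Psi(M)$.

*Proof.* Encode the values of each $U_j$ as strings in $\{0,1\}^\ell$. Add to the variables of $\varphi_w$ a flag $e_c$ for each $c\in\{0,1\}^\ell$. For each $c$, define a list $\varphi_{w,c}$ indexed by pairs $(c',i)$, where $c'\in\{0,1\}^\ell$ and $i$ indexes a clause of $\varphi_w$. The clause with index $(c',i)$ is

$$e_c\ \text{ if }c'=c,\qquad\qquad \neg e_{c'}\vee(\text{clause }i\text{ of }\varphi_w)\ \text{ if }c'\ne c.$$

Repeat literals so that every clause has $q+1$ of them. These lists have three properties.

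- **(F1)** The assignment $a_c$ that sets $e_c=1$ and everything else to $0$ satisfies $\varphi_{w,c}$.
- **(F2)** If $w\in L$, one assignment $a^*$ satisfies every $\varphi_{w,c}$. It sets all flags to $1$ and satisfies $\varphi_w$.
- **(F3)** If $w\notin L$, an assignment violates less than a fraction $\gamma2^{-\ell}$ of $\varphi_{w,c}$ for at most one $c$. Such a $c$ must have $e_c=1$ and all other flags equal to $0$.

Use Lemma 1 with $q+1$ in place of $q$ and a fixed admissible $t$. Let $Q$ range over the bit strings that represent tests, and write $z(Q,c)$ for the corresponding test of $\varphi_{w,c}$.

*A small model.* Define $M_w$ on $\mathcal G^+$ by keeping the mechanisms of $M$ and appending an independent uniform pair $(r_j,\rho_j)$ to each $U_j$. Let $Q$ be uniform, and let $R=(R_1,\dots,R_J)$ record the original values $(U_1,\dots,U_J)$.

Let $A_j$ be the position in the answer $\sigma(r_j,\rho_j)$ for the test $z(Q,R_j)$ and the assignment $a_{U_j}$. Let $B_j=T_{a_{U_j},r_j}(A_j)$. This model has size polynomial in $|w|$, and we pad it to size at least $|w|$.

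By (F1) and Lemma 1, its observational distribution has the following description.

> $(\ast)$ The pair $(\mathbf V,R)$ has the law of $(\mathbf V,\mathbf U)$ under $M$. The variable $Q$ is uniform and independent of this pair. Given $(\mathbf V,R,Q)$, the pairs $(A_j,B_j)$ are independent with laws $\nu_{z(Q,R_j)}$.

*If $w\in L$, the identified sets are unchanged.* Let $N$ be any SCM on $\mathcal G$ with $P_N=P_M$. Append independent pairs $(r_j,\rho_j)$ as before. Append further independent randomness to the first exogenous variable, and use it to draw $R$ from the conditional law of $\mathbf U$ given $\mathbf V$ under $M$. Let $Q$ be uniform, and define $A_j$ and $B_j$ using $a^*$ in place of $a_{U_j}$.

By (F2) and Lemma 1, this extension satisfies $(\ast)$. It has the same counterfactuals on $\mathbf V$ as $N$. Conversely, deleting the added variables from any model that satisfies $(\ast)$ leaves a model on $\mathcal G$ with distribution $P_M$. This proves assertion 1 for every $w\in L$.

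*If $w\notin L$, models with few errors are close to completions.* Let $N$ be an SCM on $\mathcal G^+$, and reset $Q$ to be uniform. We apply $\mu_N$ and $D(N)$ to its restriction to $\mathcal G$. Define:

- $d(N)$, the total variation distance between its law of $(\mathbf V,R)$ and the law in $(\ast)$;
- $\mathrm{err}(N)$, the probability that some $(A_j,B_j)$ is not an answer to $z(Q,R_j)$.

The response function of $B_j$ is a table determined by the $j$-th exogenous variable alone. Let $\lambda_j$ be the unique $c$ given by (F3) for the assignment this table encodes, or the zero string if there is none.

If $R_j\ne\lambda_j$, that assignment violates at least a fraction $\gamma2^{-\ell}$ of $\varphi_{w,R_j}$. In $\mathcal G^+$, the variable $Q$ is independent of $R$ and the table jointly. Lemma 1 therefore gives

$$\mathrm{err}(N)\ge\kappa'\,P(R_j\ne\lambda_j),\qquad\kappa'=\gamma\,2^{-\ell-(q+1)(t-1)}.$$

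So Lemma 2 applies with $e=d(N)+J\,\mathrm{err}(N)/\kappa'$. With $C=C_0J/\kappa'$, which does not depend on $w$, we obtain

$$D(N)-C\big(d(N)+\mathrm{err}(N)\big)\le0\qquad\text{for every }N,\text{ if }w\notin L.\tag{4}$$

*Small models far from completions would be certificates.* Put $\delta=\varepsilon/(6C)$. If $\mathrm{TV}(P_N,P_{M_w})\le\delta$, then $d(N)\le\delta$ and $\mathrm{err}(N)\le2\delta$. If also $D(N)\ge\varepsilon$, the left side of (4) is at least $\varepsilon/2$.

A verifier given a circuit model $N$ can estimate that side to any constant accuracy in polynomial time. It estimates $d(N)$ and $\mathrm{err}(N)$ by simulation, since $(\mathbf V,R)$ has a fixed finite range. It samples from $\mu_N$ by drawing the exogenous variables and evaluating each $f_V^N$ on its fixed number of parent configurations. Finally, $D$ is a fixed 1-Lipschitz function of $\mu_N$ on a fixed simplex, so a finite lookup table approximates it to the required accuracy.

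Fix $k$. If such an $N$ of size at most $\mathrm{size}(M_w)^k$ existed for all but finitely many $w\in L$, then (4) would give $L\in\mathrm{MA}$. We may therefore choose $w\in L$ of length at least $k$ for which none exists, and set $M_k=M_w$. For every query, each point of $\mathcal I_\Psi^{s_k^k,\delta}(P_{M_k})$ is then within $\varepsilon$ of $\mathcal C_\Psi(M)$.

*Completions are represented by small models.* The laws $\mu_N$ of completions lie in a finite-dimensional simplex, so finitely many of them form an $\varepsilon/2$-net. Take a completion in this net, and condition each exogenous variable on its label.

The law $\mu_N$ is affine in each of these finitely many conditional laws. Carathéodory's theorem replaces them, one at a time, by finitely supported laws without changing $\mu_N$. Rounding their weights to sufficiently close rationals changes $\mu_N$ by at most $\varepsilon/2$ and preserves the laws of the labels.

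The result is a completion whose $j$-th exogenous variable consists of $U_j$ and an independent uniform integer. Substitute its mechanisms for those of $\mathbf V$ in $M_k$. Without intervention, $\mathbf V$ is still $F(\mathbf U)$, so the observational distribution is exactly $P_{M_k}$. Only a fixed number of gates and exogenous components has changed, so the size is at most $s_k^k$ for large $k$. This proves the other half of assertion 2, uniformly in $\Psi$. ∎

### B.4 The remaining results

**Prop. 1 restated.** Without a diagram, with binary variables and $K$ events, polynomial-size models attain both sharp bounds.

*Proof.* Fix an order of the variables and an observed vector $\mathbf v^0$. Let world $0$ have no intervention, and let worlds $1,\dots,K$ carry the interventions in the query. Call $(\mathbf v^0,\dots,\mathbf v^K)$ *coherent* if:

- each vector agrees with its intervention;
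- any two worlds that do not intervene on a variable, and agree on all its predecessors, agree on that variable.

In an SCM with this topological order, the potential outcomes of every unit are coherent. So $\Psi$ is at most the $P_M$-probability that $\mathbf v^0$ has a coherent extension satisfying the query event.

Such an extension can be found in polynomial time, when it exists, by dynamic programming along the order. The state records which worlds have agreed so far and the truth values of the events already decided. The number of states depends only on $K$.

Now give all variables one common exogenous parent, consisting of the exogenous variables of $M$. Each mechanism simulates $M$ to obtain $\mathbf v^0$ and runs the same deterministic search. It outputs its value in world $i$ if that world does not intervene on it and matches the actual values of its predecessors. Coherence makes this well defined. If no world matches, or no extension exists, it outputs its value in $\mathbf v^0$.

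By induction along the order, this model has distribution $P_M$ and realizes the extension whenever one exists. It has polynomial size and attains the upper bound for the order. Choosing the best order gives the maximum. Applying the argument to the complementary event gives the minimum. ∎

**Prop. 2 restated.** Under the decisional Diffie–Hellman assumption, the gap occurs in a randomized experiment with binary treatment and outcome and two covariates.

*Proof.* The assumption provides groups $\langle g\rangle$ of prime order tending to infinity, with operations computable in time polynomial in $k$. It states that polynomial-size circuits have advantage $o(1)$ in distinguishing $(g^a,g^b,g^{ab})$ from $(g^a,g^b,g^c)$, for uniform exponents. Conditioning on $c\ne ab$ changes the second law by $o(1)$.

In $M_k$, let $W_1=(g^a,g^b,g^c)$ with uniform $a,b$. With probability $\varepsilon$ take $c=ab$, and call $W_1$ *binding*. Otherwise take $c$ uniform among the other exponents. Let $X$ be a fair coin. The shared exogenous variable consists of a fair bit $B$ and uniform exponents $r,r'$. Set

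$$W_2=\big(g^{r+br'},\ g^{ar+cr'+B}\big),\qquad Y=B.$$

The value $W_2$ is efficiently computable from $W_1,r,r',B$.

If $W_1$ is binding, the second coordinate of $W_2$ divided by the $a$-th power of the first is $g^B$. So $Y=\phi(W_1,W_2)$ for a fixed function $\phi$. Otherwise the linear map $(r,r')\mapsto(r+br',ar+cr')$ is invertible, and $W_2$ is uniform and independent of $B$.

An unrestricted mechanism can set $Y=B\oplus X$ whenever $W_1$ is not binding. This preserves the observational distribution and gives $\Psi=(1-\varepsilon)/2$. Since $\Psi(M_k)=0$, mixtures give the first inclusion.

Let $N$ have polynomial size and be within $\delta$ of $P_{M_k}$. Reset $(W_1,X)$ to its true law. This changes $P_N$ and $\Psi(N)$ by at most $\delta$ each. Afterwards,

$$P\big(W_1\text{ binding},\ Y\ne\phi(W_1,W_2)\big)\le2\delta.$$

The treatment is a fair coin independent of the covariates and potential outcomes. Hence $P(W_1\text{ binding},\ Y_{X=0}\ne Y_{X=1})\le4\delta$. Given a binding $W_1$, the query event thus has probability at most $4\delta/\varepsilon$.

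A polynomial-size circuit can take $W_1$ as input, simulate both potential outcomes in $N$, and decide the query event. By the assumption, its probability given a non-binding $W_1$ is at most $4\delta/\varepsilon+o(1)$. This is uniform in $N$, since we may choose the worst model for each $k$. Undoing the reset gives $\Psi(N)\le5\delta/\varepsilon+o(1)$. ∎

**Prop. 3 restated.** The expected posterior mass of models farther than $\delta$ from $P$ is at most $2^{(S+H+1)/2}e^{-n\delta^2/2}$.

*Proof.* Let $\Lambda_N$ be the likelihood ratio of $P_N$ to $P$ on $\mathcal D_n$. The posterior mass in question is at most $\min\{1,\,2^H\sum_N\Pi(N)\Lambda_N\}$, where the sum runs over models farther than $\delta$ from $P$. It is therefore at most $2^{H/2}\sum_N\sqrt{\Pi(N)\Lambda_N}$. For each such model,

$$\mathbb E\sqrt{\Lambda_N}=\Big(\sum_{\mathbf v}\sqrt{P_N(\mathbf v)P(\mathbf v)}\Big)^n\le(1-\delta^2)^{n/2}\le e^{-n\delta^2/2}.$$

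There are fewer than $2^{S+1}$ descriptions, so $\sum_N\sqrt{\Pi(N)}\le2^{(S+1)/2}$ by Cauchy–Schwarz. ∎

**Cor. 1 restated.** Under its hypotheses, polynomially many observations concentrate the posterior on $[0,\varepsilon]$ in Thm. 1(b), and within $\varepsilon$ of a noisy model $M$ in Thm. 2.

*Proof.* Both $S$ and $H$ are polynomial in $s_k$, so $S\le s_k^k$ for large $k$. Take $n=\lceil(S+H+s_k)/\delta^2\rceil$. By Prop. 3, the posterior puts expected mass $1-o(1)$ on models within $\delta$ of $P_{M_k}$. Thms. 1(b) and 2 apply to each of these models, and $\mathcal C_\Psi(M)=\{\Psi(M)\}$ when $M$ is noisy. ∎
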